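# Every Agent Changes the Exponent: Minimax Prediction Error of Private Distributed $\ell_1$-Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A single data owner can publish a regularized model with isotropic Gaussian noise, so that every prediction has an error independent of the dimension. We ask whether $n$ agents with an untrusted aggregator can do the same for the model of their pooled data. We answer this for logistic regression with $\ell_1$ and ridge penalties. Let each agent hold $m$ records in dimension $d$, and put $\sigma=1/(m\epsilon\sqrt n)$. For every fixed $n$, the minimax prediction error under $(\epsilon,\delta)$-differential privacy is, up to logarithmic factors,
$$\sigma\cdot\min\big\{d^{1/(2n)},\ \sigma^{-1/(2n-1)},\ 1/\epsilon\big\}^{\,n-1}.$$
The number of agents thus enters the exponent of the rate, whereas it changes the optimal excess risk only through $\sigma$. The lower bound covers all interactive protocols. The upper bound comes from an efficient algorithm in which the agents send noisy complex phases and the aggregator multiplies them. We also show that protocols built from linearized Gaussian updates, including DP-ADMM, are polynomially suboptimal for this criterion.

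**Index Terms**—Differential privacy, distributed learning, ADMM, $\ell_1$ regularization, minimax rates.

## I. Introduction

Distributed learning lets several data owners train one model without pooling their records. If the aggregator is not trusted, each owner must randomize its own messages. Huang, Hu, Guo, Chan-Tin, and Gong [1] compare two ways of doing this within the alternating direction method of multipliers (ADMM). In primal variable perturbation (PVP) [2], an agent solves its regularized subproblem exactly and adds noise to the solution. In DP-ADMM, it first linearizes the subproblem. Their first experiment measures how the accuracy of $\ell_1$-regularized logistic regression falls as the data are divided among more agents.

The exact update has a property that objective values do not reveal. Its noise is added after the $\ell_1$ penalty has acted, so the error is centered and isotropic. A test point sees only one of the $d$ noise directions. ADMM is meant to assemble the pooled solution from local updates, and it is natural to ask whether this property survives the assembly. How accurately can $n$ private agents reproduce each prediction of the pooled model?

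Existing theory does not decide the question. The optimal excess risk is known, and noisy gradient methods attain it [4], [5]. Such guarantees bound the Euclidean error by $\tilde O(\sigma\sqrt d)$, where $\sigma=1/(m\epsilon\sqrt n)$. This leaves the error of one prediction anywhere between $\sigma$ and $\sigma\sqrt d$. We show that the answer is a different power for each number of agents.

**Table I.** The minimax prediction error is the smallest entry of the row, up to logarithmic factors.

| Agents | Dimension term | Sample term | Privacy term |
|---|---|---|---|
| $1$ | $\sigma$ | $\sigma$ | $\sigma$ |
| $2$ | $\sigma d^{1/4}$ | $\sigma^{2/3}$ | $\sigma/\epsilon$ |
| $3$ | $\sigma d^{1/3}$ | $\sigma^{3/5}$ | $\sigma/\epsilon^2$ |
| fixed $n$ | $\sigma d^{(n-1)/(2n)}$ | $\sigma^{n/(2n-1)}$ | $\sigma/\epsilon^{n-1}$ |
| $n\gtrsim\ln^5(2/\sigma)$ | $\sigma\sqrt d$ | $\sqrt\sigma$ | none |

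Our contributions are the following.

1. We give a private algorithm that attains these rates in logarithmically many rounds. Each agent sends $O(d\log d)$ numbers per round.
2. We prove matching lower bounds for all interactive protocols and all predictors computed from their transcripts.
3. We prove that linearized Gaussian updates cannot beat the last row of Table I, even for one agent. With two agents, $\epsilon=1$, and $d=m$, their error is $\tilde\Omega(m^{-1/2})$ and ours is $\tilde O(m^{-1})$.

Section II states the problem and Section III presents the algorithm. Sections IV and V analyze its privacy and convergence, and Section VI gives the lower bounds. Section VII reviews related work and Section VIII concludes.

## II. Problem Statement

### A. Problem Setting

Agent $i\in[n]$ holds a dataset $\mathcal D_i$ of $m$ records $(a_{i,j},b_{i,j})$, where $a_{i,j}\in\mathbb R^d$, $\|a_{i,j}\|\le1$, and $b_{i,j}\in\{\pm1\}$. Unmarked norms are Euclidean. Let $N=nm$ and $\ell(y)=\ln(1+e^{-y})$. The pooled model $w^*$ minimizes $F=f+R$, where
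$$f(w)=\frac1N\sum_{i,j}\ell\big(b_{i,j}\langle a_{i,j},w\rangle\big),\qquad R(w)=\mu\|w\|_1+\frac\lambda2\|w\|^2. \tag{1}$$
We write $f_i$ for the average loss of agent $i$. The weights $\mu\ge0$ and $\lambda\in(0,1]$ are public. The ridge term makes $w^*$ unique and stable, as the quadratic penalty does in an ADMM subproblem.

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and $m\epsilon\ge1$. The symbols $c,C$ denote positive constants that depend only on $\lambda$. For $\gamma\ge1$ we define
$$\sigma=\frac1{m\epsilon\sqrt n},\qquad \Psi(\gamma)=\sigma\min\Big\{d^{1/(2n)},\ \sigma^{-1/(2n-1)},\ \frac\gamma\epsilon\Big\}^{n-1}.$$
Note that $\Psi(\gamma)\le\min\{\sigma\sqrt d,\sqrt\sigma\}$.

### B. Privacy Model

A protocol has finitely many rounds. An agent's message may depend on its own dataset, its own randomness, and all earlier messages. The transcript $\Pi$ consists of all messages and the aggregator's randomness.

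**Definition 1** (Differential privacy [6]). A protocol is $(\epsilon,\delta)$-private if
$$\Pr[\Pi\in\mathcal O\mid\mathcal D]\le e^\epsilon\Pr[\Pi\in\mathcal O\mid\mathcal D']+\delta$$
for every event $\mathcal O$ and all inputs $\mathcal D,\mathcal D'$ that differ in one record of one agent.

### C. Prediction Error

A test point $a$ arrives after training. A predictor is any possibly randomized function $\hat y(a,\Pi)$, such as $\langle a,\hat w\rangle$ for a released model $\hat w$. Its error is
$$\mathrm{err}=\sup_{\mathcal D}\ \sup_{\|a\|\le1}\ \Big(\mathbb E\big(\hat y(a,\Pi)-\langle a,w^*\rangle\big)^2\Big)^{1/2}.$$
The minimax error is $\mathcal R=\sup_{\mu\ge0}\inf\mathrm{err}$, where the infimum runs over private protocols and predictors. Our upper bound holds for every $\mu$. Each lower bound uses an explicit value of $\mu$ known to the protocol.

## III. Distributed Learning with Phase Correction

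### A. Exact and Linearized Updates

Strong convexity implies that replacing one record moves $w^*$ by at most $2/(\lambda N)$. For $n=1$, one PVP message is therefore output perturbation [3], and its prediction error is $\tilde O(\sigma)$.

A DP-ADMM message is a publicly known affine function of a noisy gradient $\nabla f_i(w)+\mathcal N(0,\varsigma_{i,k}^2I)$ at a public point $w$. We call a protocol *linearized* if the agents reveal only such gradients and
$$\sum_k\varsigma_{i,k}^{-2}\le\frac{m^2\epsilon^2}{8\ln(1/\delta)}\qquad\text{for every }i. \tag{2}$$
The points and variances may be chosen adaptively. With gradient sensitivity $2/m$, condition (2) holds whenever the moments accountant [7] certifies $(\epsilon,\delta)$-privacy. The class contains DP-ADMM with any penalty, step sizes, and noise schedule calibrated in this way.

The difficulty with these messages is bias. The $\ell_1$ penalty acts by soft thresholding, and thresholding a noisy number near the kink creates a bias comparable to the noise. These biases can add coherently across coordinates.

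### B. Our Approach

At a point $w$, let $g_{i,j}$ be the negative gradient of the loss of record $(i,j)$, so that $\|g_{i,j}\|\le1$. Put $x=\sum_{i,j}g_{i,j}$, and let $\mathcal S(y)=\mathrm{sgn}(y)(|y|-N\mu)_+$ act coordinatewise. Then
$$T(w):=\arg\min_y\{\langle\nabla f(w),y\rangle+R(y)\}=\frac{\mathcal S(x)}{\lambda N}.$$
We need to estimate $\mathcal S(x)$ although no agent knows $x$.

A classical integral gives $\mathcal S(y)=y-\frac2\pi\int_0^\infty\omega^{-2}\sin(N\mu\omega)\sin(\omega y)\,d\omega$. Hence, for $\tilde y\sim\mathcal N(y,s^2)$,
$$\mathcal S(y)=\mathbb E\,\mathcal S(\tilde y)-\int_0^\infty H(\omega)\sin(\omega y)\,d\omega,\qquad H(\omega)=\frac{2\,(1-e^{-s^2\omega^2/2})\sin(N\mu\omega)}{\pi\omega^2}. \tag{3}$$
If $y=\sum_iy_i$, then $\sin(\omega y)=\mathrm{Im}\prod_ie^{\mathrm i\omega y_i}$. Each agent can privatize its own factor, and the product of the noisy factors remains unbiased. The variance of this product is where $n$ enters the exponent.

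We use the following parameters, with $C$ sufficiently large:
$$\Lambda=\lceil C\ln(Nd/\delta)\rceil,\quad t=\Lambda,\quad\eta=\frac\lambda{1+\lambda},\quad\tilde\epsilon=\frac\epsilon{4\Lambda^2},\quad s=\frac{\sqrt n}{\tilde\epsilon},$$
$$X=\min\{d^{1/(2n)},\ \sigma^{-1/(2n-1)},\ \pi s\},\qquad\tau=X/s,\qquad L=\lceil\tfrac12\log_2d\rceil.$$
For $0\le l\le L$, put
$$\Omega_l=2^l/s,\qquad\tau_l=\min\{\tau,\Omega_l\},\qquad p_l=\tau_l^2/\Omega_l^2.$$
The frequency bands are $I_0=(0,\Omega_0]$ and $I_l=(\Omega_{l-1},\Omega_l]$.

If $\tau<\pi$, let $\mathrm{cl}(y)$ be $y$ clipped to $[-\tau,\tau]$. If $\tau=\pi$, let it be $y$ reduced modulo $2\pi$ to $(-\pi,\pi]$. In both cases $|\mathrm{cl}(y)|\le\min\{\tau,|y|\}$.

**Algorithm 1: Phase-Corrected Learning.** Start from $w^0=0$. For $k=1,\dots,t$, perform the following steps, with all random choices independent.

1. For each band $l$, the aggregator puts each coordinate $u\in[d]$ in a set $U_l$ with probability $p_l$ and draws $\omega_{u,l}$ uniformly from $I_l$. It broadcasts these choices and $w^{k-1}$.
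2. Agent $i$ computes its vectors $g_{i,j}$ at $w^{k-1}$ and sends $\tilde x_i=\sum_jg_{i,j}+\mathcal N(0,\tilde\epsilon^{-2}I)$.
3. For each $l$ and $j$, agent $i$ projects $(\mathrm{cl}(\omega_{u,l}\,g_{i,j,u}))_{u\in U_l}$ onto the ball of radius $\sqrt\Lambda\,\tau_l$. It sums the results over $j$ to obtain phases $(\theta_{i,u,l})_{u\in U_l}$.
4. Agent $i$ sends $z_{i,u,l}=e^{\mathrm i\theta_{i,u,l}}+\xi_{i,u,l}$, where the real and imaginary parts of $\xi_{i,u,l}$ are $\mathcal N(0,\tau_l^2/\tilde\epsilon^2)$.
5. The aggregator computes, for each $u$,
$$\hat S_u=\mathcal S\Big(\sum_i\tilde x_{i,u}\Big)-\sum_{l:\,u\in U_l}\frac{|I_l|\,H(\omega_{u,l})}{p_l}\ \mathrm{Im}\prod_{i=1}^nz_{i,u,l}. \tag{4}$$
6. It sets $w^k=(1-\eta)w^{k-1}+\eta\hat S/(\lambda N)$.

The output is $\hat w=w^t$.

Three features matter. First, high frequencies are requested for few coordinates, which protects records with many small features. Second, clipping is applied after multiplication by the frequency, which protects records with a few large features while leaving their low frequencies intact. Third, Step 6 averages after thresholding. Earlier noise then re-enters the threshold only through the scores of the training points.

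## IV. Privacy Guarantee

### A. $L_2$-Norm Sensitivity

**Lemma 1.** Fix the broadcast of Step 1. Before noise is added, the message of Step 2 has sensitivity at most $2$, and the band-$l$ message of Step 4 has sensitivity at most $2\sqrt\Lambda\,\tau_l$.

*Proof.* A record contributes a vector of norm at most $1$ in Step 2 and a vector of norm at most $\sqrt\Lambda\,\tau_l$ in Step 3. The coordinatewise map $\theta\mapsto e^{\mathrm i\theta}$ is $1$-Lipschitz. ∎

### B. Total Privacy Leakage

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-private.

*Proof.* We use three facts about zero-concentrated differential privacy (zCDP) [8]. A Gaussian mechanism with sensitivity $\Delta$ and standard deviation $\varsigma$ is $\Delta^2/(2\varsigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-privacy.

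Each agent runs $t(L+2)\le\Lambda^2$ mechanisms, and each is $2\Lambda\tilde\epsilon^2$-zCDP by Lemma 1. Thus $\varrho\le\epsilon^2/(8\Lambda)$. Since $\Lambda\ge\ln(1/\delta)$, the privacy loss is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$. ∎

## V. Convergence Analysis

We first bound the error of one iteration in an arbitrary direction.

**Lemma 2.** Fix the datasets and $w^{k-1}$. For every $\|a\|\le1$,
$$\mathbb E\langle a,\hat S-\mathcal S(x)\rangle^2\le C\Lambda\,s^2X^{2n-2}.$$

*Proof.* See Appendix A.

**Theorem 2.** For every $\mu\ge0$, the predictor $\langle a,\hat w\rangle$ of Algorithm 1 satisfies
$$\mathrm{err}\le C\Lambda^{5/2}\,\Psi(\Lambda^3).$$
The same holds for every loss $\ell$ with $|\ell'|\le1$ and $0\le\ell''\le1$.

*Proof.* See Appendix B.

The three terms of $\Psi$ come from one tradeoff. Ignoring logarithms, the standard deviation is $\sigma X^{n-1}$ and the clipping bias is $\min\{\sigma\sqrt d/X,\sqrt{\sigma/X}\}$. Balancing them gives the first two terms. Once $X$ reaches $\pi s$, clipping is unnecessary and its bias vanishes, which gives the third.

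## VI. Performance Limits

### A. Arbitrary Protocols

A thresholded sum of bits is correlated with their parity. An accurate predictor must therefore know something about parities, and privacy hides a parity much better than it hides a single bit. The next lemma makes the first statement precise. Let $e_u$ be the $u$-th basis vector, and call a record with zero features *blank*.

**Lemma 3.** Let $q\ge2$ and $J\le d$ be positive integers, and let $h>0$ satisfy $24hq^{5/2}\le\lambda N$. Set $\mu=h\lfloor q/2\rfloor/(2N)$. Let $(B_u,N_u)$, $u\in[J]$, be i.i.d. pairs in which $B_u$ is uniform on $\{0,1\}^q$ and $N_u$ is a nonnegative integer. Write $|B_u|$ for the number of ones, $\chi_u=(-1)^{|B_u|}$, and $B_{-u}=(B_v)_{v\ne u}$. Run a protocol on random datasets such that:

1. $\mathbb E(N_u-h|B_u|)^2\le h^2/(576q)$;
2. with probability at least $0.99$, the pooled data consist of blanks and $N_u$ copies of $(e_u,+1)$ for each $u$;
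3. $\mathbb E\big(\mathbb E[\chi_u\mid\Pi,B_{-u}]\big)^2\le\kappa^2$ for each $u$.

Then every predictor satisfies
$$\mathrm{err}\ge\frac h{\lambda N}\left(\frac{\min\{\sqrt J,1/\kappa\}}{400\sqrt q}-\sqrt q\right).$$

*Proof.* See Appendix C.

**Theorem 3.** Assume $\delta\le N^{-2}$.

(a) If $m\epsilon\ge Cn^{3/2}$, then $\mathcal R\ge c\,n^{-5/4}\,\Psi(1)$.

(b) If $n\ge C\ln^5(2/\sigma)$ and $m\epsilon\ge C\ln n$, then
$$\mathcal R\ge\frac{c\,\min\{\sigma\sqrt d,\sqrt\sigma\}}{\ln^{5/4}(2/\sigma)}.$$

*Proof.* See Appendix E.

Once $m\epsilon$ exceeds a large multiple of $\ln(2n)$, either (b) applies, or $n$ is polylogarithmic in $m\epsilon$ and (a) applies. Theorems 2 and 3 then determine $\mathcal R$ up to powers of $\Lambda$ for every fixed $n$. The powers are independent of $n$ in case (b), and also whenever $1/\epsilon$ is not the smallest term in $\Psi(1)$. In the remaining regime the bounds may differ by a further factor $\Lambda^{3(n-1)}$, which amounts to a polylogarithmic change in $\epsilon$.

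### B. Linearized Protocols

**Theorem 4.** Assume $\delta\le N^{-2}$ and $d_1:=\min\{d,m\epsilon\}\ge C$. There is a $\mu$ such that every linearized protocol, with any predictor, satisfies
$$\mathrm{err}\ge\frac{c\sqrt{d_1}}{N\epsilon\ln d_1}.$$

*Proof.* See Appendix F.

For fixed $n$ this bound is $\tilde\Omega(\min\{\sigma\sqrt d,\sqrt\sigma\})$. A linearized protocol thus pays the many-agent rate however few agents there are, and no post-processing removes this cost.

## VII. Related Work

**Private distributed learning.** Zhang and Zhu [2] introduced PVP, and Huang et al. [1] introduced DP-ADMM. Lowy and Razaviyayn [4] and Gao et al. [5] obtained optimal excess risk without a trusted server. In their bounds, the privacy cost depends on $n$ and $m$ through $\sigma$. Zhang, Nakada, and Zhang [12] showed that sparsity does not remove the dimension dependence of mean estimation with an untrusted server. Dimension-free excess risk for centralized linear models appears in [10], [11], and Appendix B uses their observation that such losses see noise only through training scores. Dwork and Feldman [13] study private prediction by a curator who sees the query. We know of no earlier rate for this learning model whose exponent depends on the number of agents.

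**Multiparty differential privacy.** The factorization of transcripts and the $\sqrt n$ lower bound for sums are standard [14], [15]. McGregor et al. [15] separate two-party from central privacy using inner products, which can be estimated by multiplying randomized responses. Kairouz, Oh, and Viswanath [16] prove that randomized response is optimal for functions of one bit per party, including parity. Chen et al. [17] use moment matching for distributed counting of distinct elements. Our lower bounds connect the privacy of parities to the predictions of a convex learning problem.

**Bias correction.** The difficulty of estimating $\ell_1$-type functionals in Gaussian noise is due to Lepski, Nemirovski, and Spokoiny [18] and Cai and Low [19]. Theorem 4 transfers that phenomenon to adaptive gradient messages. Koltchinskii and Zhilova [20] and Dufraiche et al. [21] reduce bias for smooth functions by post-processing Gaussian observations. Our algorithm instead changes what the agents send. It draws on random Fourier features [22], multilevel Monte Carlo [23], and the generalized conditional gradient method [9].

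## VIII. Conclusion

We determined, up to logarithmic factors, how accurately any fixed number of private agents can reproduce the predictions of a pooled $\ell_1$-regularized logistic model. Each added agent changes the exponent, and linearized Gaussian updates miss the optimal rate by a polynomial factor. The results concern information-theoretic privacy, a fixed ridge weight, and the worst-case $\ell_1$ weight. We have not optimized the logarithms or tested the algorithm numerically. The sharp dependence on $\lambda$ and $\mu$ remains open.

## Appendix A: Proof of Lemma 2

Put $D=sX^{n-1}$. Since $X\ge1$, we have $D\ge s$. Let $Y_{u,l}$ be the band-$l$ summand in (4), taken to be zero if $u\notin U_l$. We first analyze the estimator without the projection in Step 3. Its coordinates are then independent.

*Variance.* From $|H(\omega)|\le\min\{s^2,\omega^{-2}\}$ we get $|I_l|\,|H(\omega)|\le2/\Omega_l$ on $I_l$. Put $X_l=s\tau_l\in[1,X]$. Given the sets and frequencies,
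$$\mathbb E\Big|\prod_iz_{i,u,l}\Big|^2=\Big(1+\frac{2X_l^2}n\Big)^n\le e^2X_l^{2n}.$$
Since $p_l\Omega_l^2=X_l^2/s^2$, it follows that
$$\mathbb E[Y_{u,l}^2\mid\text{sets, frequencies}]\le\frac{4e^2D^2}{p_l}\,\mathbf 1\{u\in U_l\}. \tag{5}$$
Thus $\mathbb EY_{u,l}^2\le4e^2D^2$. The first term of (4) has variance at most $s^2$, because $\mathcal S$ is $1$-Lipschitz. By independence,
$$\mathrm{Var}\langle a,\hat S\rangle\le s^2+4e^2(L+1)D^2.$$

*Bias.* Let $\theta_u(\omega)=\sum_{i,j}\mathrm{cl}(\omega g_{i,j,u})$. Then $\mathbb EY_{u,l}=\int_{I_l}H(\omega)\sin\theta_u(\omega)\,d\omega$, so (3) gives
$$|\mathbb E\hat S_u-\mathcal S(x_u)|\le\frac1{\Omega_L}+\beta_u,\qquad\beta_u=\int_0^\infty\frac{|\sin\theta_u(\omega)-\sin(\omega x_u)|}{\omega^2}\,d\omega.$$
The terms $1/\Omega_L$ form a vector of norm $s\sqrt d\,2^{-L}\le s$. If $\tau=\pi$, then $\theta_u(\omega)\equiv\omega x_u$ modulo $2\pi$, and $\beta_u=0$.

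Suppose $\tau<\pi$. Nothing is clipped when $\omega\le\tau$, so $\beta_u\le2/\tau$. Next, put $E_u=\sum_{i,j}g_{i,j,u}^2$, so that $\sum_uE_u\le N$. Since $|y-\mathrm{cl}(y)|\le y^2/\tau$,
$$\beta_u\le\int_0^\infty\min\{2\omega^{-2},E_u/\tau\}\,d\omega=\sqrt{8E_u/\tau}.$$
Therefore
$$\|\beta\|\le\min\big\{2s\sqrt d/X,\ \sqrt{8Ns/X}\big\}.$$
If $X=d^{1/(2n)}$, the first entry is $2D$. Otherwise $X=\sigma^{-1/(2n-1)}$. Then $N\le s/\sigma=sX^{2n-1}$, and the second entry is at most $\sqrt8D$. This proves the bound for the estimator without projection.

*Projection.* Fix a record and a band. Before projection, the squared norm of its vector divided by $\tau_l^2$ is a sum of independent $[0,1]$-valued variables. The mean of this sum is at most $p_l\Omega_l^2\|g_{i,j}\|^2/\tau_l^2\le1$. By the Chernoff bound, it exceeds $\Lambda\ge6$ with probability at most $2^{-\Lambda}$.

Hence some projection is active with probability at most $N(L+1)2^{-\Lambda}$. This event depends only on the sets and frequencies, and outside it the two estimators coincide. Inequality (5) also holds with projection, and $p_l\ge4^{-L}\ge1/(4d)$. So for any sets and frequencies, the conditional expectation of $\|\hat S-\mathcal S(x)\|^2$ is at most $Cd^2(L+1)^2D^2$. By the choice of $\Lambda$, the exceptional event contributes at most $D^2$. ∎

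## Appendix B: Proof of Theorem 2

Define
$$v^0=0,\qquad v^k=(1-\eta)v^{k-1}+\eta T(w^{k-1}).$$
The difference $w^k-v^k$ is a combination of the one-step errors $(\hat S-\mathcal S(x))/(\lambda N)$ with nonnegative weights of sum at most one. Lemma 2 and Minkowski's inequality give, for every fixed $\|a\|\le1$,
$$\mathbb E\langle a,w^k-v^k\rangle^2\le\Delta^2,\qquad\Delta=C\Lambda^{5/2}\sigma X^{n-1}. \tag{6}$$
Let $r^k=\nabla f(w^k)-\nabla f(v^k)$. Since $\ell'$ is $1$-Lipschitz,
$$\|r^k\|\le\frac1N\sum_{i,j}|\langle a_{i,j},w^k-v^k\rangle|.$$
Applying (6) to the training points gives $\mathbb E\|r^k\|^2\le\Delta^2$.

Write $v=v^{k-1}$, $r=r^{k-1}$, and $y=T(w^{k-1})$. The function $f$ is $1$-smooth, $R$ is $\lambda$-strongly convex, and $\eta^2=\lambda\eta(1-\eta)$. The two quadratic terms in $y-v$ therefore cancel, leaving
$$F(v^k)\le f(v)+(1-\eta)R(v)+\eta\big[\langle\nabla f(v),y-v\rangle+R(y)\big].$$
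The point $y$ minimizes the $\lambda$-strongly convex function $\langle\nabla f(v)+r,\cdot\rangle+R$. So the bracket is at most
$$\langle\nabla f(v),w^*-v\rangle+R(w^*)+\langle r,w^*-y\rangle-\frac\lambda2\|y-w^*\|^2\le F(w^*)-f(v)+\frac{\|r\|^2}{2\lambda}.$$
Consequently,
$$F(v^k)-F(w^*)\le(1-\eta)\big(F(v^{k-1})-F(w^*)\big)+\frac{\eta\|r^{k-1}\|^2}{2\lambda}.$$
As $f$ is $1$-Lipschitz, $F(0)-F(w^*)\le1/(2\lambda)$. The choice of $t$ gives $(1-\eta)^t\le N^{-2}\le\sigma^2$. By strong convexity,
$$\mathbb E\|v^t-w^*\|^2\le(\sigma^2+\Delta^2)/\lambda^2.$$
Together with (6), this gives $\mathrm{err}\le C\Delta$.

It remains to check that $X\le\Lambda^3/\epsilon$. If $n\le\Lambda$, then $X\le\pi s\le4\pi\Lambda^{5/2}/\epsilon\le\Lambda^3/\epsilon$. If $n>\Lambda$, then $X\le d^{1/(2n)}\le2$. ∎

## Appendix C: Proof of Lemma 3

*Correlation with the parity.* Put $r=\lfloor q/2\rfloor$. On the event in condition 2, problem (1) separates over coordinates. We have $w_u^*=W_u$, where $W_u=0$ if $N_u\le hr$, and otherwise $W_u$ is the positive solution of
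$$\lambda W_u+\mu=\frac{N_u}{N(1+e^{W_u})}.$$
We use this formula to define $W_u$ on the whole probability space. For $w\ge0$ we have $\frac12-\frac w4\le\frac1{1+e^w}\le\frac12$, and hence
$$0\le\frac{(N_u-hr)_+}{2\lambda N}-W_u\le\frac{N_u^2}{8\lambda^2N^2}. \tag{7}$$

The second forward difference of $j\mapsto(j-r)_+$ is the indicator of $j=r-1$. Therefore
$$\big|\mathbb E\,\chi_u(|B_u|-r)_+\big|=2^{-q}\binom{q-2}{r-1}\ge\frac1{6\sqrt q}.$$
Condition 1 gives $\mathbb E\big|N_u-h|B_u|\big|\le h/(24\sqrt q)$ and $\mathbb EN_u^2\le4h^2q^2$. Let $\Gamma=\mathbb E\chi_uW_u$. By (7) and the assumption on $h$,
$$|\Gamma|\ge\frac h{2\lambda N\sqrt q}\Big(\frac16-\frac1{24}-\frac1{24}\Big)=\frac h{24\lambda N\sqrt q}.$$
Also, by (7) and condition 1, $V:=(\mathbb EW_u^2)^{1/2}\le h\sqrt q/(\lambda N)$.

*Two distributions of test points.* Let $\alpha=\min\{1,1/(2\kappa\sqrt J)\}$ and $a=J^{-1/2}\sum_{u\le J}\zeta_ue_u$, with signs $\zeta_u\in\{\pm1\}$. Under the null distribution, the signs are uniform and independent of everything else. Under the alternative, $\zeta_u$ is $\chi_u$ times an independent sign of mean $\alpha$.

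The sign vector is uniform in both cases. The relative entropy between the two laws of $(\zeta,\Pi)$ is thus the mutual information under the alternative. By the chain rule and data processing,
$$I(\zeta;\Pi)\le\sum_uI(\zeta_u;\Pi,B_{-u})\le\sum_u\mathbb E\big(\mathbb E[\zeta_u\mid\Pi,B_{-u}]\big)^2\le J\alpha^2\kappa^2\le\tfrac14.$$
The second step bounds relative entropy by chi-square divergence. By Pinsker's inequality, the total variation distance is below $0.36$.

The variable $Z=J^{-1/2}\sum_u\zeta_uW_u$ has mean $0$ under the null and $\alpha\sqrt J\,\Gamma$ under the alternative. Its variance is at most $V^2$ in both cases. By Chebyshev's inequality and condition 2, $\hat y(a,\Pi)$ lies within $4(\mathrm{err}+V)$ of the relevant mean with probability at least $1-\frac2{16}-0.01>0.86$.

If these two intervals were disjoint, the total variation distance would exceed $0.72$. Hence $8(\mathrm{err}+V)\ge\alpha\sqrt J|\Gamma|$, which gives the claim. ∎

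## Appendix D: A Lemma Used in the Proof of Theorem 3

**Lemma 4.** Consider an $(\epsilon,\delta)$-private protocol with $\delta\le N^{-2}$. Suppose agent $i$ builds its dataset from a bit $y_i$ and independent private randomness. Suppose its two possible datasets can be coupled to differ in at most $K$ records, where $1\le K\le1/\epsilon$. Then the transcript law $P_y$ has a density $\prod_i\phi_i^{y_i}$ with respect to a common measure, and the set
$$G=\big\{e^{-2K\epsilon}\phi_i^0\le\phi_i^1\le e^{2K\epsilon}\phi_i^0\ \text{ for all }i\big\}$$
satisfies $P_y(G^c)\le12\sigma^2$ for every $y$.

*Proof.* The conditional law of a message given the earlier transcript depends only on the sender's bit. Grouping the conditional densities by sender gives the product form.

Fix $i$ and the other bits, and let $P^0,P^1$ be the two laws. By group privacy, $P^1(A)\le e^{K\epsilon}P^0(A)+3K\delta$ for every event $A$. For $A=\{\phi_i^1>e^{2K\epsilon}\phi_i^0\}$ we also have $P^0(A)\le e^{-2K\epsilon}P^1(A)$. Hence
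$$P^0(A)\le P^1(A)\le\frac{3K\delta}{1-e^{-K\epsilon}}\le\frac{6\delta}\epsilon.$$
The same holds with $0$ and $1$ exchanged. A union bound gives $P_y(G^c)\le12n\delta/\epsilon\le12\sigma^2$. ∎

## Appendix E: Proof of Theorem 3

**A baseline bound.** We first show that
$$\mathcal R\ge c\sigma. \tag{8}$$
Take $\mu=0$, $K=\lfloor1/\epsilon\rfloor$, and independent uniform bits $y_i$. Give agent $i$ exactly $Ky_i$ copies of $(e_1,+1)$, with blanks elsewhere, and let $N_1=K\sum_iy_i$.

By Lemma 4, the bits are independent given $\Pi$. On $G$, each has conditional variance at least $(1-\tanh^21)/4>0.1$. Thus $\mathbb E\,\mathrm{Var}(N_1\mid\Pi)\ge cK^2n$.

Optimality gives $N_1=\lambda Nw_1^*(1+e^{w_1^*})$ with $w_1^*\in[0,1]$. So $N_1$ is a $7\lambda N$-Lipschitz function of $w_1^*$. The test point $e_1$ now gives $\mathrm{err}^2\ge\mathbb E\,\mathrm{Var}(w_1^*\mid\Pi)\ge c\sigma^2$.

**Part (a).** The case $n=1$ is (8). For $n\ge2$, let $X_0$ be the minimum in $\Psi(1)$, and set
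$$q=n,\qquad h=K=\lfloor1/(X_0\epsilon)\rfloor,\qquad J=\min\{d,\lfloor m/K\rfloor\}.$$
Agent $i$ reserves $K$ positions for each $u\in[J]$. It fills them with $(e_u,+1)$ if $B_{u,i}=1$. All its other records are blank. Conditions 1 and 2 of Lemma 3 hold with $N_u=K|B_u|$, and $24hq^{5/2}\le\lambda N$ follows from $m\epsilon\ge Cn^{3/2}$.

Fix $B_{-u}$ and apply Lemma 4 with $y=B_u$. On $G$,
$$\big|\mathbb E[\chi_u\mid\Pi,B_{-u}]\big|=\prod_i\frac{|\phi_i^0-\phi_i^1|}{\phi_i^0+\phi_i^1}\le\tanh(K\epsilon)^n\le X_0^{-n}.$$
Since $X_0^{2n}\le\sigma^{-2}$, condition 3 holds with $\kappa^2=13X_0^{-2n}$.

We also have $d\ge X_0^{2n}$ and $m/K\ge X_0/(\sigma\sqrt n)\ge X_0^{2n}/\sqrt n$. Hence $J\ge X_0^{2n}/(2\sqrt n)$. Using $K\ge1/(2X_0\epsilon)$, Lemma 3 yields
$$\mathcal R\ge c\,n^{-5/4}\sigma X_0^{n-1}-C\sigma.$$
Adding a suitable multiple of (8) removes the last term.

**Part (b).** Put $d_*=\min\{d,1/\sigma\}$. Let $q\ge2$ be the least integer with $3^q\ge d_*$, so that $3^q\le9d_*$. Form $q$ disjoint groups of $\nu=\lfloor n/q\rfloor$ agents, and give any remaining agents blanks. Set
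$$K=\lfloor1/\epsilon\rfloor,\qquad p=\frac1{10\sqrt\nu},\qquad h=K\nu p,\qquad J=\lceil d_*/\sqrt q\rceil.$$
Given $B$, each agent in group $l$ selects each coordinate $u\in[J]$ independently with probability $pB_{u,l}$. Let $N_u$ be $K$ times the number of agents that select $u$.

Each agent has $Q=\lfloor m\epsilon\rfloor$ blocks of $K$ positions. It keeps at most its first $Q$ selected coordinates and fills one block with $(e_u,+1)$ for each of them. It leaves everything else blank and shuffles the blocks uniformly.

*Conditions 1 and 2.* We have $\mathbb E(N_u-h|B_u|)^2\le h^2q/(\nu p)$. This is at most $h^2/(576q)$ because $n\ge Cq^5$. An agent selects $Jp/2\le Q/6$ coordinates on average. By the Chernoff bound, the probability that any agent discards a coordinate is at most $n2^{-Q}\le0.01$. Moreover,
$$c\sigma/\sqrt q\le h/N\le\sigma/\sqrt q,$$
so $24hq^{5/2}\le\lambda N$ because $\sigma$ is sufficiently small.

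*Condition 3.* Condition on $B_{-u}$ and on all selections of coordinates other than $u$. This can only increase the quantity to be bounded. Let $y_i$ indicate whether agent $i$ selects $u$. Flipping $y_i$ changes at most one member of its multiset of blocks, so Lemma 4 applies. We absorb the unused agents' factors into the common measure.

With products over the agents of group $l$, define
$$\Phi_l^0=\prod_i\phi_i^0,\qquad\Phi_l^1=\prod_i\big((1-p)\phi_i^0+p\phi_i^1\big),\qquad\tilde\Phi_l=\prod_i\big((1-2p+49p^2)\phi_i^0+2p\phi_i^1\big).$$
The transcript density given $B_u$ is $\prod_l\Phi_l^{B_{u,l}}$. The expected squared posterior mean of $\chi_u$ is therefore
$$\int\prod_{l=1}^q\frac{(\Phi_l^1-\Phi_l^0)^2}{2(\Phi_l^1+\Phi_l^0)}, \tag{9}$$
with $0/0=0$. The set $G^c$ contributes at most $12\sigma^2$ to this integral.

On $G$ we have $|\phi_i^1-\phi_i^0|\le7\phi_i^0$, and hence $(\Phi_l^1)^2\le\Phi_l^0\tilde\Phi_l$. The integrand of (9) is there at most
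$$A=\prod_l\tfrac12\big(\tilde\Phi_l-2\Phi_l^1+\Phi_l^0\big).$$
Let $M=(1+49p^2)^\nu\le5/3$. Expand $A$ by choosing one of $\tilde\Phi_l,\Phi_l^1,\Phi_l^0$ for each $l$. Each resulting product is a nonnegative combination of the densities of the laws $P_y$. Its total weight is $M^j$, where $j$ is the number of tilded factors. It follows that
$$\int A=\Big(\frac{M-1}2\Big)^q\le3^{-q},\qquad\int_{G^c}|A|\le\Big(\frac{M+3}2\Big)^q12\sigma^2\le3^q\cdot12\sigma^2.$$
Thus (9) is at most $1/d_*+120d_*\sigma^2\le121/d_*$.

Lemma 3 now gives $\mathcal R\ge c\sigma\sqrt{d_*}/q^{5/4}-C\sigma$. Inequality (8) and the bound $q\le C\ln(2/\sigma)$ complete the proof. ∎

## Appendix F: Proof of Theorem 4

Let $q$ be the least integer with $3^q\ge d_1$. Then $2\le q\le2\ln m\le\ln(1/\delta)$. Put $h=\lfloor1/\epsilon\rfloor$ and $J=\lfloor d_1/q\rfloor$. Give agent 1 exactly $N_u=h|B_u|$ copies of $(e_u,+1)$ for each $u\in[J]$, and make all other records blank. This is possible because $Jqh\le m$. Conditions 1 and 2 of Lemma 3 hold, and $d_1\ge C$ ensures $24hq^{5/2}\le\lambda N$.

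Only coordinates $u\le J$ of agent 1's messages depend on $B$. After rescaling, coordinate $u$ of the $k$-th message, requested at a point $w$, is
$$O_{k,u}=\gamma_{k,u}N_u+\mathcal N(0,1),\qquad\gamma_{k,u}=\frac1{m\,\varsigma_{1,k}(1+e^{w_u})}.$$
The coefficient is determined by the earlier transcript. By (2), $\sum_k\gamma_{k,u}^2\le\rho:=\epsilon^2/(8q)$. We append one more observation of each coordinate so that equality holds. This only adds information.

Let $Z_u=\sum_k\gamma_{k,u}O_{k,u}$. As a function of $B$, the likelihood is proportional to $\exp\sum_u(N_uZ_u-\rho N_u^2/2)$, so $Z$ is sufficient for $B$. Iterated conditioning gives
$$\mathbb E\Big[\exp\sum_u\vartheta_u(Z_u-\rho N_u)\ \Big|\ B\Big]=e^{\rho\|\vartheta\|^2/2}\qquad\text{for all }\vartheta\in\mathbb R^J.$$
Given $B$, the variables $Z_u/\rho$ are therefore independent with laws $\mathcal N(N_u,8q/\epsilon^2)$.

Such a variable is the sum of $q$ independent observations $hB_{u,l}+\mathcal N(0,8/\epsilon^2)$. Revealing these separately again only adds information. If $\varphi_0,\varphi_1$ are the two possible densities of one observation, then
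$$\int\frac{(\varphi_1-\varphi_0)^2}{2(\varphi_1+\varphi_0)}\le\frac{e^{h^2\epsilon^2/8}-1}2<\frac13.$$
Multiplying over the $q$ observations, as in (9), shows that condition 3 holds with $\kappa^2=3^{-q}\le1/d_1$. Lemma 3 gives
$$\mathrm{err}\ge\frac h{\lambda N}\Big(\frac{c\sqrt{d_1}}q-\sqrt q\Big),$$
which proves the theorem for $d_1\ge C$. ∎
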